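# Asymptotic Theory of Bayes Factor in Stochastic Differential Equations: Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

For systems of stochastic differential equations (SDEs), the exponential rate of the Bayes factor is known to be a minimum Kullback-Leibler divergence when the parameter space is compact or the prior satisfies a sieve condition. For a general prior the rate has been unknown.

In this article we determine it for every prior on measurable drift functions obeying a common polynomial growth bound. For $n$ independent scalar equations with time-dependent covariates, the log Bayes factor almost surely equals a non-random Gaussian integral up to $o(n)$. No compactness, smoothness, entropy or prior mass condition is placed on the competing model, and the covariates need not have limiting averages.

If the diffusion coefficient decays at most polynomially, the error is $O(\sqrt n)$ in every $L^q$ and $O(\sqrt{n\log n})$ almost surely, with constants free of the prior. No non-random approximation can improve either order.

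The formula contains the Kullback-Leibler limit as a special case and gives explicit rates where that limit fails. We obtain such rates for histogram priors and for a periodic drift. In the latter case a Student prior with $\nu$ degrees of freedom on the frequency multiplies the rate by $\nu/(\nu+1)$.

## 1. Introduction

When many individuals are followed in continuous time, a natural model assigns one SDE to each and lets the drift depend on that individual's covariates. The covariates and the form of the drift must then be chosen, and the Bayes factor is a standard tool for doing so.

Maitra and Bhattacharya (2015), henceforth MB, studied this problem for $n$ individuals observed over bounded time intervals. Let $I_n$ be the Bayes factor of a competing model against the true one. Their main results (Theorems 5 and 12) state that
$$n^{-1}\log I_n\to-\delta\quad\text{almost surely},\tag{1.1}$$
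where $\delta$ is the smallest Kullback-Leibler divergence rate that the prior supports. They build on Walker, Damien and Lenk (2004). They assume a compact finite-dimensional parameter space, drifts that are smooth in the state and continuous in the parameter, and convergent covariate averages.

Chatterjee, Maitra and Bhattacharya (2020) extended (1.1) to general models under the conditions of Shalizi (2009), which require uniform convergence of the normalized log likelihood on a sieve. Kleijn and van der Vaart (2006), De Blasi and Walker (2013) and Ramamoorthi, Sriram and Martin (2015) obtain posterior concentration from entropy, summability or convexity conditions. Finer expansions are available for smooth or analytic finite-dimensional models (Watanabe, 2009; Eguchi and Masuda, 2018; Nagayasu and Watanabe, 2022). In all these works the minimum divergence governs the leading term.

It need not do so in general, as the examples of Grünwald and Langford (2007) show. Ram and Ramdas (2026) characterize the best growth rate of evidence that is valid against an entire class of iid laws, and this too can be below the minimum divergence. We know of no result that gives the rate of the Bayes factor for a given, unrestricted prior in an SDE system.

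Our goal is such a result. Under the growth conditions of MB, we show that for every prior $\pi$,
$$\log I_n=E\log\int\exp\{G_n(\theta)-nK_n(\theta)\}\,\pi(d\theta)+o(n)\quad\text{almost surely}.\tag{1.2}$$
Here $K_n$ is the average Kullback-Leibler divergence and $G_n$ is an explicit Gaussian field. Under a mild lower bound on the diffusion coefficient we also find the optimal order of the error. For compact models $G_n$ is negligible, and (1.2) reduces to (1.1). For other models it can contribute a term of order $n$, enough to reverse the outcome of model selection.

Several earlier ideas enter the proof. Dalalyan and Reiß (2006) used local times to compare an ergodic scalar diffusion with white noise. Their equivalence theorems need shrinking neighbourhoods or smooth drifts, and do not address exponentially small likelihood ratios. Smoothing a martingale by a Gaussian variable that carries its unspent variance is familiar from martingale central limit theory (Bolthausen, 1982). Formula (1.2) is also analogous to the universality of spin glass free energies (Carmona and Hu, 2006). There each random input has a small effect, whereas here each individual contributes a non-Gaussian term of order one. The step that overcomes this is Theorem 4, whose error stays bounded as the state space is partitioned more and more finely.

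Section 2 sets up the problem, and Section 3 contains the assumptions and preliminary lemmas. Section 4 presents the general comparison result. In Section 5 we specialize it to SDEs, obtain the main theorem and establish its optimality. Section 6 evaluates the rate for three classes of priors, and Section 7 concludes. Proofs not given in the text are in the supplement, whose sections carry the prefix "S-".

## 2. Formalization of the model selection problem with an arbitrary prior

### 2.1 The SDE models to be compared

Individual $i$ is observed on $[0,T_i]$, where $T_i\le T$. Its non-random covariates form the vector
$$\mathbf g_i(t)=\big(1,g_1(z_{i1}(t)),\ldots,g_p(z_{ip}(t))\big)^\top,\qquad t\le T_i.$$
We put $\mathbf g_i(t)=0$ for $t>T_i$, which lets us work on $[0,T]$ without changing any likelihood ratio. The true model is
$$dX_i(t)=\mathbf g_i(t)^\top\mathbf b_0(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i,$$
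with independent Wiener processes $W_i$.

The competing model replaces $\mathbf b_0$ by $\mathbf b_\theta:\mathbb R\to\mathbb R^{p+1}$, where $\theta$ ranges over an arbitrary measurable space $\Theta$. MB treat the case $\theta=(\beta,\xi)$ and $\mathbf b_\theta=\xi\,b_\beta$, with $b_\beta$ scalar. A covariate is omitted by setting the corresponding coordinate to zero.

### 2.2 Form of the Bayes factor

Let $u_\theta=(\mathbf b_\theta-\mathbf b_0)/\sigma$. The log ratio of the two Girsanov densities for individual $i$ is
$$\ell_i(\theta)=\int_0^T\mathbf g_i^\top u_\theta(X_i)\,dW_i-\frac12\int_0^T\{\mathbf g_i^\top u_\theta(X_i)\}^2\,dt.$$
We take versions of stochastic integrals that are jointly measurable in the path and the parameter (Stricker and Yor, 1978). The Bayes factor is
$$I_n(\pi)=\int_\Theta R_n(\theta)\,\pi(d\theta),\qquad R_n(\theta)=\exp\sum_{i=1}^n\ell_i(\theta).$$
Since a stochastic exponential is a supermartingale, $Ee^{\ell_i(\theta)}\le1$.

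### 2.3 The Gaussian counterpart of the Bayes factor

For Borel sets $A\subset\mathbb R$, define the matrix-valued occupation measure and its mean density by
$$\Lambda_n(A)=\sum_{i=1}^n\int_0^T\mathbf g_i\mathbf g_i^\top\mathbf 1_A(X_i)\,dt,\qquad E\Lambda_n(A)=n\int_A\rho_n(x)\,dx.$$
The positive semidefinite density $\rho_n$ exists by Lemma 1 below. Write $\langle u,v\rangle_n=\int u^\top\rho_nv\,dx$, with seminorm $|\cdot|_n$. The average Kullback-Leibler divergence is
$$K_n(\theta)=-n^{-1}E\log R_n(\theta)=\tfrac12|u_\theta|_n^2.$$

Let $B$ be a two-sided Brownian motion in $\mathbb R^{p+1}$, and put $G_n(\theta)=\sqrt n\int u_\theta^\top\rho_n^{1/2}\,dB$. This is a centred Gaussian field with covariance $n\langle u_\theta,u_{\theta'}\rangle_n$. Define
$$\Psi_n(\pi)=E\log\int_\Theta\exp\{G_n(\theta)-nK_n(\theta)\}\,\pi(d\theta).$$
This number is non-random, and it depends on the SDEs only through the inner products $\langle u_\theta,u_{\theta'}\rangle_n$.

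Multiplying $\pi$ by a constant does not change $\log I_n(\pi)-\Psi_n(\pi)$. Results on this difference therefore hold for every finite non-zero measure, in particular for restrictions $\pi|_A$.

## 3. Requisite assumptions and preliminary results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the norm of $L^q(P)$. For some constants $C_0$ and $\gamma\ge0$, we assume the following.

- **(A1)** $\sigma$ and $\mathbf b_0$ are locally Lipschitz, $\sigma>0$, and $\sigma(x)+|\mathbf b_0(x)|\le C_0(1+|x|)$.
- **(A2)** Each $\mathbf g_i$ is Borel measurable, $|\mathbf g_i(t)|\le C_0$, and $|x^i|\le C_0$.
- **(A3)** The map $(\theta,x)\mapsto u_\theta(x)$ is measurable, and $|u_\theta(x)|\le C_0(1+|x|)^\gamma$.

The hypotheses of MB imply these with $\gamma=1$. Since MB divide by $\sigma^2$, we read their hypotheses as including $\sigma>0$. The next condition is used only for the order of the error.

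- **(A4)** $1/\sigma(x)\le C_0(1+|x|)^\gamma$.

In Sections 3 and 5, the constants $C$ and $C_q$ depend only on $C_0$, $\gamma$, $T$ and the subscript. Put $U(x)=C_0(2+|x|)^\gamma$.

**Lemma 1.** *Assume (A1) and (A2). There is a locally bounded function $\lambda$ such that, for all $n$ and all Borel sets $A$,*
$$E\|\Lambda_n(A)\|\le n\int_A\lambda\,dx,\qquad E\|\Lambda_n(A)-E\Lambda_n(A)\|\le\sqrt n\int_A\lambda\,dx.\tag{3.1}$$
*In particular, $\rho_n$ exists and $\|\rho_n\|\le\lambda$ almost everywhere. For all $R\ge0$,*
$$\int_{|x|\ge R}U^2\operatorname{tr}\rho_n\,dx\le\frac C{1+R}.\tag{3.2}$$
*If (A4) also holds, then $\int U^2\lambda\,dx\le C$.*

**Lemma 2.** *Assume (A1)–(A3). For every prior, every $q\ge2$ and every $n\ge2$,*
$$\|\log I_n-E\log I_n\|_q\le C_q\sqrt n,\qquad P\big(|\log I_n-E\log I_n|>C_q\sqrt{n\log n}\big)\le C_qn^{-q}.$$

To evaluate $\Psi_n$ we use a standard Gaussian interpolation inequality; see Chatterjee (2005). Its proof is recalled in Section S-3.

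**Lemma 3.** *Let $G,G'$ be jointly measurable centred Gaussian fields with bounded variances, and let $a,a'$ be bounded measurable functions. Put $D(\theta,\theta')=E\{G(\theta)-G(\theta')\}^2$, and define $D'$ likewise. Then*
$$E\log\int e^{G+a}d\pi-E\log\int e^{G'+a'}d\pi\le\sup(a-a')+\tfrac14\sup(D-D').$$
*If $a=-\frac12\operatorname{Var}G$ and $a'=-\frac12\operatorname{Var}G'$, the two expectations therefore differ by at most $3/2$ times the uniform distance between the covariance functions.*

Comparison with the zero field gives
$$\Psi_n(\pi)\ge\log\int e^{-nK_n}\,d\pi.\tag{3.3}$$
We also need the usual fractional moment bound. For independent standard normal $\zeta_k$, weights $p_k\ge0$, $v\geq 0$ and $0<\alpha<1$,
$$E\log\sum_kp_ke^{\sqrt{2v}\,\zeta_k-v}\le\frac1\alpha\log\sum_kp_k^\alpha-(1-\alpha)v.\tag{3.4}$$
It follows from Jensen's inequality and $(\sum y_k)^\alpha\le\sum y_k^\alpha$.

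## 4. A general result comparing martingales with Gaussian vectors

Let $M=(M_1,\ldots,M_J)$ be a continuous square integrable martingale on $[0,T]$, with $M(0)=0$ and each $M_j$ taking values in $\mathbb R^d$. Denote the matrix quadratic variation of $M_j$ by $V_j(t)$. Let $Z=(Z_1,\ldots,Z_J)$ have independent blocks $Z_j\sim N(0,S_j)$.

**Theorem 4.** *Suppose that*

*(i) coordinates of $M$ in different blocks have zero quadratic covariation;*

*(ii) $F:\mathbb R^{dJ}\to\mathbb R$ is $C^2$ with bounded first and second derivatives, and the $j$-th diagonal block of its Hessian is positive semidefinite with trace at most $c_j$.*

*Then*
$$|EF(M(T))-EF(Z)|\le\sum_{j=1}^Jc_j\,E\|V_j(T)-S_j\|.$$

The bound involves no third derivatives and no factor depending on $J$ or $d$. This is what allows us to treat drifts with no regularity.

## 5. Specialization to the non-iid SDE set-up

Assume (A1)–(A3), and fix $n$ and a prior $\pi$.

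### 5.1 Verification of the conditions of Theorem 4 for step functions

Divide $[-m,m)$ into intervals $A_1,\ldots,A_J$ of length $2^{-m}$. Let $v_j(\theta)$ be the Lebesgue average of $u_\theta$ over $A_j$, so that $|v_j(\theta)|\le U_j:=\inf_{A_j}U$. Put $u_\theta^{(m)}=\sum_jv_j(\theta)\mathbf 1_{A_j}$. A superscript $(m)$ indicates that $u_\theta$ has been replaced by $u_\theta^{(m)}$. The processes $X_i$ are unchanged.

Define
$$M_j(t)=\sum_{i=1}^n\int_0^t\mathbf g_i\mathbf 1_{A_j}(X_i)\,dW_i,\qquad S_j=E\Lambda_n(A_j).$$
The intervals are disjoint and the $W_i$ are independent, so condition (i) holds, with $V_j(T)=\Lambda_n(A_j)$. Next, let
$$F(y)=\log\int\exp\sum_j\big\{v_j^\top y_j-\tfrac12v_j^\top S_jv_j\big\}\,d\pi.$$
The gradient and Hessian of $F$ are the mean and covariance of $(v_1,\ldots,v_J)$ under a probability measure on $\Theta$. Hence condition (ii) holds with $c_j=U_j^2$.

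Taking $Z_j=\sqrt n\int_{A_j}\rho_n^{1/2}dB$ shows that $EF(Z)=\Psi_n^{(m)}$. Also,
$$\log R_n^{(m)}=\sum_j\big\{v_j^\top M_j(T)-\tfrac12v_j^\top\Lambda_n(A_j)v_j\big\},$$
so that $|\log I_n^{(m)}-F(M(T))|\le\frac12\sum_jU_j^2\|\Lambda_n(A_j)-S_j\|$. Theorem 4 now gives
$$|E\log I_n^{(m)}-\Psi_n^{(m)}|\le\frac32\sum_jU_j^2\,E\|\Lambda_n(A_j)-S_j\|.\tag{5.1}$$

### 5.2 A bound that is uniform in the partition

Let $R$ be a positive integer. For the intervals inside $[-R,R)$ we use (3.1). For the others we use (3.2) and the bound $E\|\Lambda_n(A_j)-S_j\|\le2n\int_{A_j}\operatorname{tr}\rho_n\,dx$. The right side of (5.1) is therefore at most
$$e_n:=C\inf_{R\in\mathbb N}\Big\{\sqrt n\int_{-R}^RU^2\lambda\,dx+\frac nR\Big\}.$$
This depends on neither $m$ nor $\pi$. Since $\lambda$ is locally bounded, $e_n=o(n)$. Under (A4), letting $R\to\infty$ gives $e_n\le C\sqrt n$.

### 5.3 Passage to measurable drifts

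Let $m\to\infty$ with $n$ fixed. For each $\theta$, Lebesgue's differentiation theorem gives $u_\theta^{(m)}\to u_\theta$ almost everywhere, and $|u_\theta^{(m)}|\le U$. By (3.2), $|u_\theta^{(m)}-u_\theta|_n\to0$ boundedly. The Itô isometry and the Cauchy-Schwarz inequality then give $\log R_n^{(m)}\to\log R_n$ in $L^1(P\otimes\pi)$.

Consider the event $\Omega_R=\{\max_{i\le n}\sup_t|X_i(t)|<R\}$. On it, $R_n^{(m)}(\theta)$ agrees with the stochastic exponential formed from the bounded function $u_\theta^{(m)}\mathbf 1_{[-R,R]}$. The second moment of that exponential is bounded uniformly in $m$ and $\theta$. By uniform integrability, $E[\mathbf 1_{\Omega_R}|I_n^{(m)}-I_n|]\to0$. Since $P(\Omega_R)\to1$ and $I_n>0$, we get $\log I_n^{(m)}\to\log I_n$ in probability.

The sequence $\log I_n^{(m)}$ is bounded in $L^2$, because $EI_n^{(m)}\le1$ and $\log I_n^{(m)}\ge\int\log R_n^{(m)}d\pi$. Thus $E\log I_n^{(m)}\to E\log I_n$. The same argument, without localization, gives $\Psi_n^{(m)}\to\Psi_n$. We conclude that
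$$|E\log I_n(\pi)-\Psi_n(\pi)|\le e_n.$$
Together with Lemma 2 and the Borel-Cantelli lemma, this proves our main theorem.

**Theorem 5.** *Assume (A1)–(A3). There is a sequence $e_n=o(n)$ such that, for every prior $\pi$, every $q\ge2$ and every $n\ge2$,*
$$\|\log I_n(\pi)-\Psi_n(\pi)\|_q\le e_n+C_q\sqrt n,$$
$$P\Big(|\log I_n(\pi)-\Psi_n(\pi)|>e_n+C_q\sqrt{n\log n}\Big)\le C_qn^{-q}.\tag{5.2}$$
*In particular, for every prior, and even for every non-random sequence of priors,*
$$n^{-1}\log I_n-n^{-1}\Psi_n\to0\quad\text{almost surely}.$$
*If (A4) also holds, then $e_n\le C\sqrt n$, and*
$$\limsup_n\frac{|\log I_n-\Psi_n|}{\sqrt{n\log n}}\le C\quad\text{almost surely}.$$

The comparison of two competing models follows by subtraction.

**Corollary 6.** *Let two models satisfy (A1)–(A3), with arbitrary priors $\pi_1$ and $\pi_2$, and put $B_n=I_n(\pi_1)/I_n(\pi_2)$. Almost surely,*
$$\log B_n=\Psi_n(\pi_1)-\Psi_n(\pi_2)+o(n).$$
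*Under (A4) the error is $O(\sqrt{n\log n})$.*

### 5.4 Optimality of the error

By the *Brownian set-up* we mean $p=0$, $\sigma=1$, $\mathbf b_0=0$, $x^i=0$ and $T_i=T$. Here $\rho_n=\rho$ does not depend on $n$, and
$$\hat\rho(s):=\int\cos(sx)\rho(x)\,dx=\int_0^Te^{-s^2t/2}\,dt\le\frac2{s^2}.$$
The drift $\xi\cos(\beta x)$ has divergence
$$K(\xi,\beta)=\tfrac14\xi^2\{T+\hat\rho(2\beta)\}.\tag{5.3}$$

For the point mass at $(\xi,\beta)=(1,0)$, the variable $\log I_n$ is normal with variance $nT$. So the order $\sqrt n$ in $L^q$ is optimal. For the almost sure error one might expect the iterated logarithm order $\sqrt{n\log\log n}$. The next theorem rules this out.

**Theorem 7.** *In the Brownian set-up with $T=4$, there is a fixed prior on the drifts $\xi\cos(\beta x)$, $1\le\xi\le2$, such that for every non-random sequence $(a_n)$,*
$$\limsup_n\frac{|\log I_n-a_n|}{\sqrt{n\log n}}\ge\frac13\quad\text{almost surely}.$$

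**Remark 8.** The growth bound in (A3) cannot be omitted. In the Brownian set-up, put mass $2^{-k}$ on the drift $h_k\mathbf 1_{[k,k+1)}$, $k\ge1$, with $h_k$ chosen to make the divergence equal to $1$. By (3.3) and (3.4), $\Psi_n/n\to-1$. However, almost surely, for all large $n$ none of the first $n$ paths reaches $\sqrt n$. Hence $I_n\ge2^{-\lceil\sqrt n\rceil}$ eventually.

## 6. Evaluation of the exponential rate

### 6.1 Precompact families of drifts

**Corollary 9.** *Assume (A1)–(A3), and suppose that $\{u_\theta\}$ is precompact in $L^2[-R,R]$ for every $R$. For any prior, put $\delta_n=\operatorname{ess\,inf}_\pi K_n$. Then $n^{-1}\log I_n+\delta_n\to0$ almost surely. If $K_n\to K$ holds $\pi$-almost everywhere, then (1.1) holds with $\delta=\operatorname{ess\,inf}_\pi K$.*

Under the hypotheses of MB, dominated convergence shows that $\theta\mapsto u_\theta$ is continuous from a compact set into $L^2[-R,R]$. Their definition of $\delta$ presupposes the limit $K$ and forces $\delta=\operatorname{ess\,inf}_\pi K$. Corollary 9 therefore contains their Theorems 5 and 12.

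### 6.2 Histogram priors with covariates

Assume (A1) and (A2), and let $\mathbf b_0$ vanish outside $[0,1]$. Suppose that $Q_n:=\rho_n/\sigma^2$ converges in $L^1[0,1]$ to a limit $Q$. This is automatic in the iid case.

The competing drift vanishes outside $[0,1)$, and
$$\mathbf b_\theta(x)=\xi\beta_j\quad\text{for }x\in[(j-1)/m,\,j/m),\quad j=1,\ldots,m.$$
Under the prior, $\xi,m,\beta_1,\beta_2,\ldots$ are independent. The law of $\xi$ has compact support $\Gamma\subset\mathbb R^{p+1}$, and the $\beta_j$ have a common compactly supported law $\mu$. The value $m$ has probability $w_m>0$, where $m^{-1}\log w_m\to-c$ with $0<c<\infty$. Geometric and negative binomial laws are examples.

For a standard normal vector $\zeta$, define
$$J(S,y,\xi)=-E\log\int\exp\Big\{(\beta\xi-y)^\top S^{1/2}\zeta-\tfrac12(\beta\xi-y)^\top S(\beta\xi-y)\Big\}\,\mu(d\beta).$$

**Theorem 10.** *In this set-up, $n^{-1}\log I_n\to-\delta^*$ almost surely, where*
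$$\delta^*=\inf_{\kappa>0,\ \xi\in\Gamma}\ \kappa\Big\{c+\int_0^1J\big(Q(x)/\kappa,\mathbf b_0(x),\xi\big)\,dx\Big\}.$$

The variable $\kappa$ is the number of bins per individual. As an example, take the Brownian set-up with $\xi=1$ and $\mu$ uniform on $\{-1,1\}$. Every drift in the model then has the same divergence $\delta=\frac12\int_0^1\rho\,dx$. Nevertheless,
$$\delta^*=\delta-\sup_{\kappa>0}\kappa\Big\{\int_0^1E\log\cosh\big(\zeta\sqrt{\rho(x)/\kappa}\big)\,dx-c\Big\}.$$
The integral tends to infinity as $\kappa\to0$. So $\delta^*<\delta$ for every $c$, and (1.1) fails.

### 6.3 A periodic drift with unknown frequency

In the Brownian set-up, consider the drift $\xi\cos(\beta x)$ with $\xi\ne0$ fixed. Let $\pi$ be any prior on $\beta\in[0,\infty)$ with unbounded support. By (5.3), the essential infimum of the divergence is $\delta=\xi^2T/4$. Put
$$p_k=\pi([k,k+1)),\qquad\alpha_\pi=\inf\Big\{\alpha>0:\sum_kp_k^\alpha<\infty\Big\}\in[0,1].$$

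**Theorem 11.** *Almost surely,*
$$-\delta\le\liminf_nn^{-1}\log I_n\le\limsup_nn^{-1}\log I_n=-(1-\alpha_\pi)\delta.$$
*If $p_k=k^{-1-\nu+o(1)}$ for some $\nu>0$, then*
$$n^{-1}\log I_n\to-\frac{\nu}{\nu+1}\,\delta\quad\text{almost surely}.$$

The proof compares $\Psi_n$ with the random energy model of Derrida (1981).

To see the effect on model selection, let the first model have $\xi=1$ and a half-normal prior. Let the second have $\xi=1.2$ and a half-Cauchy prior. Their minimum divergences satisfy $\delta_2=1.44\,\delta_1$, but their rates are $\delta_1$ and $0.72\,\delta_1$. The Bayes factor thus selects the model with the larger divergence, exponentially fast. Both models are analytic in a single parameter.

## 7. Summary and conclusion

For scalar SDE systems with covariates, we have shown that the log Bayes factor is approximated by $\Psi_n(\pi)$, uniformly over all priors obeying (A3). Under (A4) the error has the best possible order, both in mean and almost surely. The Kullback-Leibler limit is the special case in which the Gaussian field contributes only $o(n)$.

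We do not give a closed form for $\Psi_n$ in general, but Theorems 10 and 11 show that Gaussian methods can evaluate it where (1.1) fails. Our proof relies on local times and does not cover vector-valued equations.

# Supplementary Material

## S-1. Proof of Lemma 1

Let $X_i^*=\sup_{t\le T}|X_i(t)|$. By linear growth, every moment of $X_i^*$ is bounded uniformly in $i$ (Mao, 2011, Chapter 2). Let $L_i^x$ be the semimartingale local time of $X_i$ at level $x$ and time $T$ (Revuz and Yor, 1999, Chapter VI). Tanaka's formula gives
$$L_i^x\le2X_i^*+\Big|\int_0^T\operatorname{sgn}(X_i-x)\,dX_i\Big|.$$
By the Burkholder-Davis-Gundy inequality, $\|L_i^x\|_4\le C$. Since $L_i^x=0$ on $\{X_i^*<|x|\}$,
$$\|L_i^x\|_2\le C\,P(X_i^*\ge|x|)^{1/4}\le C(1+|x|)^{-4\gamma-2}.$$

By the occupation times formula, the $i$-th summand of $\Lambda_n(A)$ has Frobenius norm at most $C_0^2\int_AL_i^x\sigma^{-2}(x)\,dx$. By Minkowski's inequality, the $L^2$ norm of this bound is at most $\int_A\lambda\,dx$, where
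$$\lambda(x)=C\sigma^{-2}(x)(1+|x|)^{-4\gamma-2}.$$
The triangle inequality gives the first bound in (3.1), and independence of the summands gives the second. The function $\lambda$ is continuous, and under (A4) we have $U^2\lambda\le C(1+|x|)^{-2}$.

Finally, the left side of (3.2) is at most $C_0^2T\sup_iE[U(X_i^*)^2\mathbf 1\{X_i^*\ge R\}]\le C/(1+R)$. ∎

## S-2. Proof of Lemma 2

By (A3), the moment bounds on $X_i^*$ and the Burkholder-Davis-Gundy inequality, $E|\ell_i(\theta)|^q\le C_q$ for all $i$ and $\theta$. Since $EI_n\le1$ and $\log I_n\ge\int\log R_n\,d\pi$, the variable $\log I_n$ has all moments.

Let $I_{n,-i}$ and $\pi_{-i}$ be the Bayes factor and the posterior computed without individual $i$. Both are independent of $W_i$. Put
$$Y_i=\log I_n-\log I_{n,-i}=\log\int e^{\ell_i}\,d\pi_{-i},$$
and let $E_i$ denote integration over $W_i$ alone. Then $E_ie^{Y_i}\le1$, and $Y_i\ge\int\ell_i\,d\pi_{-i}$ by Jensen's inequality. These two bounds control the positive and negative parts of $Y_i$, so $E_i|Y_i|^q\le C_q$.

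Let $\mathcal G_i=\sigma(W_1,\ldots,W_i)$. The conditional expectations of $\log I_{n,-i}$ given $\mathcal G_i$ and given $\mathcal G_{i-1}$ agree. Therefore
$$\log I_n-E\log I_n=\sum_{i=1}^n\Delta_i,\qquad\Delta_i=E[Y_i\mid\mathcal G_i]-E[Y_i\mid\mathcal G_{i-1}].$$
The $\Delta_i$ are martingale differences with $E[|\Delta_i|^q\mid\mathcal G_{i-1}]\le C_q$. Burkholder's inequality gives the first assertion.

For the second, put $\Delta_i'=\Delta_i\mathbf 1\{|\Delta_i|\le n^{1/4}\}$. Then $|E[\Delta_i'\mid\mathcal G_{i-1}]|\le C_5/n$. Take $s=\pm\sqrt{(\log n)/n}$, so that $|s\Delta_i'|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$E[e^{s\Delta_i'}\mid\mathcal G_{i-1}]\le\exp(C_5/n+C_2s^2).$$
Markov's inequality now gives, for all $x>0$ and $r\ge2$,
$$P\Big(\Big|\sum_i\Delta_i\Big|>x\sqrt{n\log n}\Big)\le2e^{C_5}n^{C_2-x}+C_rn^{1-r/4}.$$
Choose $x=C_2+q$ and $r=4q+4$. ∎

## S-3. Proof of Lemma 3

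Replacing $a$ by $a'$ costs at most $\sup(a-a')$, so we may assume $a=a'$. We may also take $G$ and $G'$ independent. If $\pi$ has finite support, Gaussian integration by parts gives
$$\frac d{dt}E\log\int e^{\sqrt tG+\sqrt{1-t}\,G'+a}\,d\pi=\frac14E\iint(D-D')\,d\pi_t\,d\pi_t,$$
where $\pi_t$ is the probability measure whose $\pi$-density is proportional to the exponential on the left. Integrating over $t\in(0,1)$ proves this case.

For general $\pi$, apply the finite case to the empirical measure of an independent sample of size $N$ from $\pi$. As $N\to\infty$, the logarithms converge almost surely by the strong law. They are bounded in $L^2$: the positive parts because the integrals have bounded means, and the negative parts by Jensen's inequality. Hence their expectations converge. ∎

## S-4. Proof of Theorem 4

For a positive definite block diagonal matrix $\Sigma=\operatorname{diag}(\Sigma_1,\ldots,\Sigma_J)$, put
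$$\Phi(y,\Sigma)=EF(y+\Sigma^{1/2}\zeta),$$
where $\zeta$ is standard normal. This function is smooth, and $\nabla_y\Phi$ is bounded. The diagonal blocks $\Phi_{jj}$ of its Hessian in $y$ are positive semidefinite with trace at most $c_j$. By the heat equation, the derivative of $\Phi$ with respect to $\Sigma_j$ in a symmetric direction $H$ is $\frac12\operatorname{tr}(\Phi_{jj}H)$. Integrating along $s\Sigma$, $0<s\le1$, gives
$$0\le\Phi(y,\Sigma)-F(y)\le\tfrac12\sum_jc_j\|\Sigma_j\|.\tag{S.1}$$

The unspent variance $S_j-V_j(t)$ need not stay positive semidefinite, so we add a correction. Fix $\varepsilon>0$ and define
$$\eta_j(t)=\max\{0,\lambda_{\max}(V_j(t)-S_j)\},\qquad\Sigma_j(t)=S_j-V_j(t)+(\eta_j(t)+\varepsilon)\mathrm{Id}.$$
The matrix $V_j(t)$ increases in the semidefinite order. Hence $\eta_j$ is continuous, adapted and non-decreasing, with $\eta_j(0)=0$. The process $\Sigma_j$ has finite variation and satisfies $\Sigma_j(t)\succeq\varepsilon\,\mathrm{Id}$.

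Apply Itô's formula to $\Phi(M(t),\Sigma(t))$. By (i), the second-order term is $\frac12\sum_j\operatorname{tr}(\Phi_{jj}\,dV_j)$. It cancels the contribution of $-dV_j$ in $d\Sigma_j$, leaving
$$d\Phi=\nabla_y\Phi\cdot dM+\tfrac12\sum_j\operatorname{tr}(\Phi_{jj})\,d\eta_j.$$
The stochastic integral has mean zero. Write $D_j=\|V_j(T)-S_j\|$. Since $\eta_j(T)\le D_j$,
$$0\le E\Phi(M(T),\Sigma(T))-\Phi(0,\Sigma(0))\le\tfrac12\sum_jc_jED_j.$$
Since $\|\Sigma_j(T)\|\le2D_j+\varepsilon$, inequality (S.1) gives
$$0\le E\Phi(M(T),\Sigma(T))-EF(M(T))\le\sum_jc_j(ED_j+\varepsilon).$$
Subtracting, we obtain $|EF(M(T))-\Phi(0,\Sigma(0))|\le\sum_jc_j(ED_j+\varepsilon)$. Finally, $\Phi(0,\Sigma(0))\to EF(Z)$ as $\varepsilon\to0$. ∎

## S-5. Proof of Theorem 7

**Construction.** The prior consists of blocks of atoms, indexed by $j\ge1$. For block $j$ put $m=2^{2^j}$, $N=m^8$ and $w=8^{-j}$. For $1\le k\le m$, let
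$$s_k=k/m,\qquad n_k=N(1+s_k),\qquad\xi_k^2=1+w(2-s_k),\quad \xi_k>0.$$
Give the atom $\theta_{jk}=(\xi_k,k\omega_j)$ the mass $p_{jk}=\exp\{-Nw(s_k+s_k^2/2)\}$. The number $\omega_j\ge N$ is chosen below. Block $j$ has mass at most $m\exp(-wm^7)$, so the total mass is finite. Normalization shifts $\log I_n$ by a constant, and we ignore it.

**Choice of the frequencies.** Fix $j$ and let $\omega_j\to\infty$. The Riemann-Lebesgue lemma, applied to Brownian local time, gives
$$\int_0^4\cos(k\omega_jW_i)\cos(l\omega_jW_i)\,dt\to2\cdot\mathbf 1\{k=l\}$$
almost surely and boundedly. A continuous martingale $Y$ with $Y(0)=0$ and bounded quadratic variation satisfies $E\exp(\mathrm iY(T)+\frac12\langle Y\rangle_T)=1$. Applying this to linear combinations of the stochastic integrals shows that $(\ell_i(\theta_{jk}))_{k\le m}$ converges in law to independent $N(-\xi_k^2,2\xi_k^2)$ variables.

Hence the variables
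$$H_k=\log p_{jk}+\log R_{n_k}(\theta_{jk}),\qquad k\le m,$$
converge jointly to independent normal variables with variances at least $2N$. The limiting distribution function is continuous, so the convergence is uniform over boxes. Choose $\omega_j$ to make the error at most $2^{-j}$ for every box.

An interval of given length has the largest normal probability when centred at the mean. Thus, for any sequence $(a_n)$,
$$P\Big(\max_k|H_k-a_{n_k}|\le\sqrt{2N\log m}\Big)\le2^{-j}+P\big(|\zeta|\le\sqrt{\log m}\big)^m.$$
The last term is at most $\exp(-m^{1/3})$ for large $m$. By the Borel-Cantelli lemma, almost surely for all large $j$,
$$\max_k|H_k-a_{n_k}|>\sqrt{2N\log m}=\tfrac12\sqrt{N\log N}.\tag{S.2}$$

**The atom $\theta_{jk}$ dominates at sample size $n_k$.** By (5.3), $K(\theta_{jl})=\xi_l^2+O(N^{-2})$. Direct calculation gives
$$\log p_{jl}-n_k\xi_l^2=-n_k(1+2w)+\tfrac12Nw\{s_k^2-(s_l-s_k)^2\}.$$
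The value at $l=k$ exceeds every other value by at least $Nw/(2m^2)=wN^{3/4}/2$. Atoms of earlier blocks have mass at most $1$ and divergence at least $1+8w$, so their gap is at least $6wN$.

There are at most $2m$ atoms in blocks $1,\ldots,j$. By Chebyshev's inequality, $|\log R_{n_k}+n_kK|\le N^{2/3}$ at all these atoms and all $k\le m$, except with probability $O(m^2N^{-1/3})=O(m^{-2/3})$. This is summable in $j$, and $N^{2/3}=o(wN^{3/4})$. So, almost surely, the other atoms of these blocks contribute $o(e^{H_k})$ to $I_{n_k}$, uniformly in $k$. Moreover, $H_k\ge-3N$ for large $j$.

For large $j$, the later blocks have total mass at most $e^{-5N}$. By Markov's inequality and the Borel-Cantelli lemma, they eventually contribute at most $e^{-4N}$ to each $I_{n_k}$. Hence $\max_k|\log I_{n_k}-H_k|\to0$ almost surely. Since $n_k\le2N$ and $1/(2\sqrt2)>1/3$, the theorem follows from (S.2). ∎

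## S-6. Proof of Corollary 9

By Lemma 1,
$$|u_\theta-u_{\theta'}|_n^2\le\Big(\sup_{[-R,R]}\lambda\Big)\int_{-R}^R|u_\theta-u_{\theta'}|^2\,dx+\frac C{1+R}.$$
So for $0<\varepsilon<1$ there is a finite measurable partition of $\Theta$ whose cells have $|\cdot|_n$-diameter at most $\varepsilon$ for every $n$. Since $|u_\theta|_n\le C$, the oscillation of $K_n$ on each cell is $O(\varepsilon)$.

Discard the cells of prior mass zero, and pick a point $\theta_A$ in each remaining cell $A$. Lemma 3, used in both directions against the zero field, gives
$$\Psi_n(\pi|_A)=\log\pi(A)-nK_n(\theta_A)+O(n\varepsilon).$$
Apply Theorem 5 to each term of the finite sum $I_n=\sum_AI_n(\pi|_A)$. Almost surely,
$$n^{-1}\log I_n=-\min_AK_n(\theta_A)+O(\varepsilon)+o(1)=-\delta_n+O(\varepsilon)+o(1).$$
If $K_n\to K$ almost everywhere, choose each $\theta_A$ to be a point of convergence. The minimum then tends to $\min_AK(\theta_A)=\delta+O(\varepsilon)$. Let $\varepsilon\to0$ along a sequence. ∎

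## S-7. Proof of Theorem 10

Constants may now depend on the model, but not on $m$, $n$ or $\varepsilon$. Put
$$H(\kappa,\xi)=\kappa\int_0^1J(Q/\kappa,\mathbf b_0,\xi)\,dx.$$
Jensen's inequality gives $J\ge0$. For $y,y',\xi$ in bounded sets, Lemma 3 gives
$$|J(S,y,\xi)-J(S',y',\xi)|\le C\big(\|S-S'\|+\|S\|\,|y-y'|\big).\tag{S.3}$$
In particular, $H$ is continuous in $\kappa>0$, and $J(S,y,\xi)\le C\|S\|$.

**A fixed number of bins.** Fix $0<\varepsilon<1/2$ and $\xi_*\in\Gamma$. Let $\pi_{m,\xi_*}$ be the prior conditioned on $m$ and on $|\xi-\xi_*|<\varepsilon$. The covariance of $G_n$ is
$$n\int_0^1(\mathbf b_\theta-\mathbf b_0)^\top Q_n(\mathbf b_{\theta'}-\mathbf b_0)\,dx.$$
In it, replace $\xi$ by $\xi_*$. Replace $\mathbf b_0$ by its binwise average $\bar{\mathbf b}_0$, and $Q_n$ by the binwise average $\bar Q$ of $Q$. The covariance changes uniformly by at most
$$Cn\Big(\varepsilon+m^{-1}+\int_0^1\|Q_n-Q\|\,dx+\int_0^1\|\bar Q-Q\|\,dx\Big).$$
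The last integral tends to zero as $m\to\infty$.

After these replacements the integral over the $\beta_j$ factorizes over the bins. Its expected logarithm is
$$-m\int_0^1J(n\bar Q/m,\bar{\mathbf b}_0,\xi_*)\,dx.$$
By Lemma 3 and (S.3), there is $m_0=m_0(\varepsilon)$ such that
$$|\Psi_n(\pi_{m,\xi_*})+nH(m/n,\xi_*)|\le Cn\varepsilon\qquad(m,n\ge m_0).\tag{S.4}$$

**Lower bound.** Keep only the part of the prior with $m=\lceil\kappa n\rceil$ and $|\xi-\xi_*|<\varepsilon$. Its mass is $\exp\{-c\kappa n+o(n)\}$. By Theorem 5 and (S.4), almost surely,
$$\liminf_nn^{-1}\log I_n\ge-c\kappa-H(\kappa,\xi_*)-C\varepsilon.$$
Taking countably many choices of $(\kappa,\xi_*,\varepsilon)$ gives the lower bound $-\delta^*$.

**Upper bound.** Enlarge $m_0$ so that $\log w_m\le-(1-\varepsilon)cm$ for $m\ge m_0$. Cover $\Gamma$ by finitely many open $\varepsilon$-balls centred in $\Gamma$. We split the prior into three ranges of $m$.

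For $m_0\le m\le n^2$ there are $O(n^2)$ priors $\pi_{m,\xi_*}$. Use (5.2) with $q=4$, a union bound, (S.4) and $H\ge0$. Almost surely, for large $n$ this range contributes at most $\exp\{-n(1-\varepsilon)\delta^*+Cn\varepsilon\}$ to $I_n$.

The range $m>n^2$ contributes a variable with mean $O(e^{-cn^2/2})$. By Markov's inequality and the Borel-Cantelli lemma, it is eventually below $e^{-cn^2/4}$.

The range $m<m_0$ is a precompact family, and on it $K_n(\theta)$ converges to
$$K(\theta)=\frac12\int_0^1(\mathbf b_\theta-\mathbf b_0)^\top Q(\mathbf b_\theta-\mathbf b_0)\,dx.$$
By Corollary 9, it suffices to show that $K\ge\delta^*$ almost everywhere. As in (3.3), dropping the Gaussian term in $J$ gives an upper bound for $J$. Laplace's principle and dominated convergence then yield, for every $\xi\in\Gamma$,
$$\delta^*\le\limsup_{\kappa\to0}H(\kappa,\xi)\le\frac12\int_0^1\min_{\beta\in\operatorname{supp}\mu}(\beta\xi-\mathbf b_0)^\top Q(\beta\xi-\mathbf b_0)\,dx.$$
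The right side is at most $K(\theta)$ whenever $\theta$ has this $\xi$ and heights in $\operatorname{supp}\mu$. Letting $\varepsilon\to0$ completes the proof. ∎

## S-8. Proof of Theorem 11

The lower bound $-\delta$ follows from (3.3) and Theorem 5. For $\beta,\beta'\ge L$, the product formula for cosines and (5.3) give
$$K(\beta)=\delta+O(L^{-2}),\qquad n^{-1}E\{G_n(\beta)-G_n(\beta')\}^2=4\delta-\xi^2\hat\rho(\beta-\beta')+O(L^{-2}).\tag{S.5}$$
Also, $0<\hat\rho(s)\le2/s^2$ and $\hat\rho(s)\ge T-s^2T^2/4$.

**Upper bound.** If $\alpha_\pi=1$, use $\Psi_n\le0$, which follows from Jensen's inequality. Otherwise fix $\alpha\in(\alpha_\pi,1)$ and a positive integer $L$. Divide $[L,\infty)$ into cells $A$ of length $1/L$. Then $\sum_A\pi(A)^\alpha\le L\sum_kp_k^\alpha<\infty$.

Let $G'=\sqrt{2\delta n}\,\zeta_A$ on the cell $A$, with independent standard normal $\zeta_A$. By (S.5), the increment variances of $G_n$ exceed those of $G'$ by at most $O(nL^{-2})$, both within and between cells. Lemma 3 and (3.4) give
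$$\Psi_n(\pi|_{[L,\infty)})\le\alpha^{-1}\log\sum_A\pi(A)^\alpha-(1-\alpha)\delta n+O(nL^{-2}).$$
By Corollary 9, the range $[0,L)$ contributes at most $\exp\{-n\delta+o(n)\}$ to $I_n$. Apply Theorem 5, and then let $L\to\infty$ and $\alpha\downarrow\alpha_\pi$.

**Lower bound.** The case $\alpha_\pi=0$ is already covered, so fix $0<\alpha<\alpha_\pi$. Put $N(t)=\#\{k:p_k\ge e^{-t}\}$. Then
$$N(\alpha\delta n)\ge e^{\alpha^2\delta n}\tag{S.6}$$
for infinitely many $n$. Otherwise $N(t)=O(e^{\alpha t})$, and $\sum_kp_k^{\alpha'}$ would be finite for every $\alpha'>\alpha$.

For such an $n$, list the intervals $[k,k+1)$ counted in (S.6) in increasing order, and keep every $n$-th one. This leaves $N_n\ge\lfloor e^{\alpha^2\delta n}/n\rfloor$ intervals. They lie in $[n-1,\infty)$, are at least $n-1$ apart, and each has mass at least $e^{-\alpha\delta n}$.

On their union, let $G'$ equal $\sqrt{2\delta n}\,\zeta_r$ on the $r$-th interval. By (S.5), the increment variances of $G'$ exceed those of $G_n$ by at most $O(1/n)$. Lemma 3 gives
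$$\Psi_n(\pi)\ge-\alpha\delta n-\delta n+\sqrt{2\delta n}\;E\max_{r\le N_n}\zeta_r-O(1).$$
Since $E\max_{r\le N}\zeta_r\sim\sqrt{2\log N}$, the right side is at least $-(1-\alpha)\delta n-o(n)$. Apply Theorem 5 and let $\alpha\uparrow\alpha_\pi$.

Finally, suppose $p_k=k^{-1-\nu+o(1)}$. Then $\alpha_\pi=1/(1+\nu)$ and $N(t)=\exp\{(\alpha_\pi+o(1))t\}$. Thus (S.6) holds for all large $n$, and the lower bound applies to the limit inferior. ∎
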